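# A WEAKLY COUPLED LINEAR FORMULATION FOR STRUCTURED MIXED-INTEGER PROGRAMS WITH BOUNDED INTEGER COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex hull of a mixed-integer set with $k$ bounded blocks and a fixed number of coupling constraints is considered. Each block is assumed to contribute an integer from a fixed range to each coupling constraint. The hull is shown to be the projection of a block diagonal linear system with the same $k$ blocks, enlarged by local variables, and only $O(\log^3 k)$ coupling constraints and coupling variables. Both kinds of coupling are essential. For the parity polytope, a formulation using only one kind needs at least $(k-1)/\log_2 k$ couplings. For large $k$, any formulation of that polytope with fewer than $\lfloor k^{1/56}\rfloor$ couplings needs $\Omega(\log k)$ of each kind.

## §1. Introduction

Large linear programs often consist of many blocks tied together by a few rows and a few columns. Grigoriadis and Ritter [9] gave a partitioning method which accepts these two borders together. They pointed out that converting one border into the other greatly enlarges it, so that the system ceases to be weakly coupled.

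Suppose now that the blocks contain integer decisions. The linear program of interest is then the one over the convex hull of the feasible points. We ask whether this linear program is still weakly coupled: if any reformulation inside the blocks is allowed, how many coupling constraints and variables does the hull need?

Convexifying the blocks separately, as in Dantzig-Wolfe decomposition [6], keeps the coupling small but leaves a duality gap (see e.g. [2]). The known exact descriptions have large coupling. Flow formulations derived from dynamic programming [4, 14] link each block to the next. Disjunctive formulations [3, 16] use separate coupling rows for each term of a long disjunction. The closest work in aim is that of Cifuentes, Dey and Xu [5], who close the gap for blocks linked along a tree while keeping the Lagrangian decomposable. They use multipliers on every edge of the tree. We know of no earlier formulation with $o(k)$ couplings, even for $k$ binary variables whose sum must be even.

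This paper describes a formulation with $O(\log^3 k)$ couplings. It applies when the number of original coupling constraints is fixed and the blocks contribute integers from a fixed range to them. The blocks must be bounded, but may have any size and any data.

The formulation uses coupling variables although the original problem has none, and we prove that this cannot be avoided. In the parity example, either border alone must have almost linear size, while the two together can be polylogarithmic. Moreover, both must have at least logarithmic size unless one has polynomial size. The doubly bordered structure of [9] is thus forced on us by a problem with a single coupling row.

Section 2 defines the problem and outlines the main idea. The formulation is constructed in section 3 and specialized to parity in section 4. Its exactness is proved in section 5, and the lower bounds in section 6. The last section discusses its size and the questions left open.

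## §2. The Mixed-Integer Problem

Primes denote transposition, logarithms are to base 2 unless marked otherwise, and $k\ge2$. For $j=1,\dots,k$, let $X_j\subset\mathbb R^{n_j}$ consist of those points of a polytope at which certain prescribed components are integers. We consider the constraints

$$(2.1)\qquad \sum_{j=1}^k A_jx_j=b_0,\qquad x_j\in X_j\quad(j=1,\dots,k),$$

where $A_j$ is an $(m_0,n_j)$-matrix. We assume that (2.1) is feasible and that, for a positive integer $\Delta$,

$$(2.2)\qquad A_jx_j\in\Gamma=\{-\Delta,\dots,\Delta\}^{m_0}\qquad\text{for all }x_j\in X_j .$$

The convex hull of the solutions of (2.1) will be denoted by $P$.

**Definition.** An *$(m,n)$-formulation* of a set in $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ is a family of convex sets $K_j\subset\mathbb R^{n_j}\times\mathbb R^n\times\mathbb R^m$ such that the set is the projection onto $x$ of

$$(2.3)\qquad \sum_{j=1}^k z_j=0,\qquad (x_j,y,z_j)\in K_j\quad(j=1,\dots,k).$$

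The formulation is *linear* if the $K_j$ are polytopes.

After translating the variables and adding slacks, a linear formulation is a system of the form studied in [9], with $m$ coupling constraints and $n$ coupling variables. Conversely, any such system, with any number of auxiliary variables in its blocks, can be written as (2.3). One takes for $z_j$ the contribution of block $j$ to the coupling rows, and includes the remaining terms of those rows in $z_1$.

The construction rests on the following observation. If we knew how many blocks contribute each vector of $\Gamma$, the rest of the problem would be a transportation problem, which has no duality gap. It would therefore suffice to make all blocks agree on a probability distribution for these counts. That takes polynomially many coupling variables.

Instead, we make the blocks agree only on the expectations of a few functions of the counts. This is enough if the span of those functions contains suitable weights for combining dual solutions of the transportation problem. Finitely many families of dual solutions serve for all objective functions. For each family, the weights must be exact in a bounded number of cases and may be approximate in all others (Lemma 2). Such weights exist in a space of small dimension (Lemma 1), and the formulation follows (Theorem 1).

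## §3. The Construction

Let $q=|\Gamma|$, and let $e_a$ $(a\in\Gamma)$ be the unit vectors of $\mathbb R^\Gamma$. We call the elements of $\Gamma$ *letters*. A word $(a_1,\dots,a_k)$ is *feasible* if $\sum_j a_j=b_0$, and its *histogram* is $\sum_j e_{a_j}$. Let $H$ be the set of histograms of feasible words. Then $|H|\le(k+1)^q$, and any two members of $H$ differ by an element of the lattice

$$\Lambda=\Big\{g\in\mathbb Z^\Gamma\ \Big|\ \sum_a g_a=0,\ \ \sum_a g_a\,a=0\Big\}.$$

Let $\mathcal Y$ be a linear space of real functions on $H$, and let the components of $\phi:H\to\mathbb R^n$ form a basis of it. We define

$$(3.1)\qquad K_j=\operatorname{conv}\Big\{\big(x_j,\ \phi(h),\ (e_a-h/k)\,\phi(h)'\big)\ \Big|\ x_j\in X_j,\ a=A_jx_j,\ h\in H\Big\}.$$

The last component is a $(q,n)$-matrix, so $m=qn$. Each $K_j$ is a polytope. It remains to choose $\mathcal Y$, which is done in three steps.

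**A) Patterns and tariffs.** Choose $R$ such that every finite family of vectors from $\Gamma-\Gamma$ with sum zero splits into subfamilies with sum zero and at most $R$ members each. Such an $R$ exists and depends only on $\Gamma$, because the non-negative integer solutions of a homogeneous integer system form a finitely generated monoid (Gordan's lemma). This is the test set argument familiar from $N$-fold integer programming [7].

A *pattern* is a list of letters $(a_j^*)_{j\in E}$ with $|E|\le q^2R$. Up to renaming of the indices, there are finitely many patterns. A *tariff* for a pattern consists of numbers $c_j(a)$ and $\bar c(a,b)$, for $j\in E$ and $a,b\in\Gamma$, with $c_j(a_j^*)=0$ and $\bar c(a,a)=0$.

A *move* selects a letter $a_j$ for each $j\in E$ and an integer $f_{ab}\ge0$ for each ordered pair $a\ne b$. Its *displacement* and its *cost* are

$$(3.2)\qquad g=\sum_{j\in E}(e_{a_j}-e_{a_j^*})+\sum_{a\ne b}f_{ab}(e_b-e_a),\qquad\quad \sum_{j\in E}c_j(a_j)+\sum_{a\ne b}f_{ab}\,\bar c(a,b).$$

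Its *size* is $\sum f_{ab}$ plus the number of $j$ with $a_j\ne a_j^*$.

A tariff is *admissible* if all moves with displacement in $\Lambda$ have non-negative cost. By the choice of $R$, it suffices to check moves of size at most $R$. The admissible tariffs of a pattern therefore form a rational polyhedral cone. For each pattern we fix finitely many rational tariffs which generate this cone, and call them *basic*.

**B) Dual solutions.** Fix a basic tariff. Finding the cheapest move with a given displacement $g\in\Lambda$ is a minimum cost flow problem on the nodes $E\cup\Gamma$. It is feasible, because the $f_{ab}$ have no upper bounds. Its value is non-negative, by admissibility. By integrality of flows and linear programming duality, this value is the maximum of

$$(3.3)\qquad \pi'g+\sum_{j\in E}\min_a\big(c_j(a)-\pi_a+\pi_{a_j^*}\big)$$

subject to

$$(3.4)\qquad \pi_b-\pi_a\le\bar c(a,b)\qquad(a,b\in\Gamma).$$

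The dual polyhedron is rational and does not depend on $g$. Hence there are finitely many rational solutions $\pi^1,\dots,\pi^N$ of (3.4) which include an optimal one for every $g\in\Lambda$. Let $\ell_i(g)$ be the affine function (3.3) with $\pi=\pi^i$. Then

$$(3.5)\qquad \max_i\ \ell_i(g)\ge0\qquad(g\in\Lambda).$$

**C) The space $\mathcal Y$.** Lemma 2 below associates a space of functions on $H$, of dimension $O(\log^3k)$, with every family satisfying (3.5). We let $\mathcal Y$ be the sum of these spaces over all basic tariffs of all patterns. Steps A and B depend only on $\Gamma$, so $\dim\mathcal Y=O(\log^3k)$ with a constant depending only on $m_0$ and $\Delta$.

## §4. The Parity Case — Simplifications

A point of $\{0,1\}^k$ is called *even* or *odd* according to the sum of its components. The parity polytope $Q_k$ is the convex hull of the even points, and each coordinate is regarded as a block. It is the projection onto $x$ of the hull of

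$$(4.1)\qquad \sum_{j=1}^k(x_j-2\xi_j)=0,\qquad (x_j,\xi_j)\in\{0,1\}^2 .$$

This is an instance of (2.1) with $m_0=1$ and $\Delta=2$. Projecting out the $\xi_j$ turns a formulation of its hull into one of $Q_k$ with the same $m$ and $n$. Lower bounds for $Q_k$ thus apply to the problem of section 2.

Jeroslow [10] showed that $Q_k$ is described by $0\le x\le1$ and

$$(4.2)\qquad \sum_j|x_j-v_j|\ge1\qquad(v\text{ odd}).$$

Here the histogram may be replaced by the number $t$ of ones, and (3.1) by

$$K_j=\operatorname{conv}\big\{(a,\ \phi(t),\ (a-t/k)\phi(t))\ \big|\ a\in\{0,1\},\ 0\le t\le k,\ t\text{ even}\big\}.$$

A solution of (2.3) is then given by random pairs $(a_j,t_j)$ with $x_j=\mathbb E\,a_j$. Let $v$ be odd with $s$ ones, and suppose that $\mathcal Y$ contains a function $\psi$ with

$$(4.3)\qquad |\psi(t)|\le1,\qquad (t-s)\,\psi(t)\ge1\qquad(t\text{ even}).$$

Then

$$\sum_j|x_j-v_j|\ \ge\ \sum_j\mathbb E\,(a_j-v_j)\psi(t_j)\ =\ \frac1k\sum_j\mathbb E\,(t_j-s)\psi(t_j)\ \ge\ 1 .$$

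The equality uses both borders. The coupling constraints allow $a_j$ to be replaced by $t_j/k$, and the coupling variables allow $v_j$ to be replaced by $s/k$.

The functions $\operatorname{sgn}(t-s)$ satisfy (4.3), but they span a space of dimension about $k/2$. However, (4.3) prescribes $\psi$ exactly only at $t=s\pm1$. Elsewhere any value within $\frac13$ of $\frac23\operatorname{sgn}(t-s)$ will do. This tolerance is the source of the saving.

## §5. Verification of the Construction

We use the Johnson-Lindenstrauss lemma [11] in the following form. Given $M\ge2$ unit vectors and $0<\theta<1$, there is a linear map into a Euclidean space of dimension $O(\theta^{-2}\log M)$ which changes each of their inner products by at most $\theta$. The next statement is a known consequence (see [1] on approximate rank). We include the short proof.

**Lemma 1**

Let $0<\eta<1$.

a) On a finite set $\Sigma$ there is a space of functions, of dimension $O(\eta^{-2}\log(|\Sigma|+1))$, which approximates the indicator of every point uniformly within $\eta$.

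b) On a set of $2^l$ consecutive integers, $l\ge1$, there is a space of dimension $O(\eta^{-2}l^3)$ which approximates $\operatorname{sgn}(t-t_0)$ uniformly within $\eta$, for every $t_0$ in the set.

*Proof:*

In each case we write the target functions as inner products $t\mapsto\alpha_{t_0}'\beta_t$ and apply the Johnson-Lindenstrauss map. The coordinates of the image of $\beta_t$, as functions of $t$, span the required space.

For (a), take an orthonormal system and $\theta=\eta$.

For (b), regard the integers as the leaves of a binary tree of depth $l$. Let $\beta_t$ be the indicator of the $l$ non-root nodes on the path to $t$. Let $\alpha_{t_0}$ be $+1$ at right siblings and $-1$ at left siblings of nodes on the path to $t_0$, and zero elsewhere. Both vectors have length $\sqrt l$, and $\alpha_{t_0}'\beta_t=\operatorname{sgn}(t-t_0)$. Take $\theta=\eta/l$. ∎

**Lemma 2**

Let $\ell_1,\dots,\ell_N$ be rational affine functions satisfying (3.5). There is a space of functions on $H$, of dimension $O(\log^3k)$, which contains for each $h^*\in H$ functions $\lambda_1,\dots,\lambda_N$ with

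$$(5.1)\qquad \lambda_i(h)\ge0,\qquad\sum_i\lambda_i(h)=1,\qquad\sum_i\lambda_i(h)\,\ell_i(h-h^*)\ge0\qquad(h\in H).$$

The implied constant depends only on $\Gamma$ and the $\ell_i$.

*Proof:*

We may assume that no proper subfamily satisfies (3.5), since omitted functions can be given weight zero. After multiplication by a common positive integer, $\ell_i(g)=s_i(g)+\ell_i(0)$, where the linear form $s_i$ has integer coefficients. Write $s=(s_1,\dots,s_N)$. In this proof $e_1,\dots,e_N$ are the unit vectors of $\mathbb R^N$.

We begin with a standard argument on lattice-free sets (cf. [13]). Suppose that $g\in\Lambda$ has $s(g)\le0$ and $s_i(g)<0$ for some $i$. By minimality there is a point of $\Lambda$ at which all the functions other than $\ell_i$ are negative. Adding a large multiple of $g$ to that point contradicts (3.5).

Since the data are rational, no such $g$ exists in the real span of $\Lambda$ either. Stiemke's theorem of the alternative now gives a vector $\lambda^0$ with

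$$(5.2)\qquad \lambda^0>0,\qquad\sum_i\lambda_i^0=1,\qquad (\lambda^0)'s(g)=0\quad(g\in\Lambda).$$

Define the constants

$$\varepsilon=\frac{\min_i\lambda_i^0}{N+1},\qquad \rho=\frac{2\max_i|\ell_i(0)|}{\varepsilon},\qquad N_0=(2\rho+1)^N,\qquad\eta=\frac{\varepsilon}{10N_0}.$$

All our functions depend on $h$ only through $\sigma=s(h)$. The set $\Sigma=s(H)$ consists of at most $(k+1)^q$ integer points with coordinates of size $O(k)$. Take the sum of the constant functions, the space of Lemma 1(a) on $\Sigma$, and the space of Lemma 1(b) in each coordinate $\sigma_i$. This sum has dimension $O(\log^3k)$ and does not depend on $h^*$.

Now fix $h^*$. Put $\sigma^*=s(h^*)$ and

$$S=\{\sigma\in\Sigma\mid\|\sigma-\sigma^*\|_1\le\rho\},$$

so that $|S|\le N_0$. By (3.5), for each $\sigma\in S$ there is an index $i=i(\sigma)$ with $\sigma_i-\sigma_i^*+\ell_i(0)\ge0$. Let $\psi_i(\sigma)$ be the approximation of $\operatorname{sgn}(\sigma_i-\sigma_i^*)$, and $\chi_\tau$ that of the indicator of $\tau$. Set

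$$\hat\lambda(\sigma)=\lambda^0+\varepsilon\sum_i\psi_i(\sigma)(e_i-\lambda^0),\qquad \lambda(\sigma)=\hat\lambda(\sigma)+\sum_{\tau\in S}\chi_\tau(\sigma)\,\kappa_\tau ,$$

where the vectors $\kappa_\tau\in\mathbb R^N$ are determined by

$$(5.3)\qquad \sum_{\tau\in S}\chi_\tau(\sigma)\,\kappa_\tau=e_{i(\sigma)}-\hat\lambda(\sigma)\qquad(\sigma\in S).$$

The matrix of (5.3) differs from the identity by at most $N_0\eta\le\frac12$ in the row sum norm. The right hand sides have maximum norm at most 2, and the components of each sum to zero. So (5.3) has a solution with $\|\kappa_\tau\|_\infty\le4$, and the components of each $\kappa_\tau$ sum to zero. Thus $\sum_i\lambda_i=1$ everywhere.

For $\sigma\in S$ we have $\lambda(\sigma)=e_{i(\sigma)}$, and (5.1) holds.

For $\sigma\notin S$, the vector $\lambda(\sigma)$ is within $N\varepsilon\eta+4N_0\eta\le\varepsilon/2$, in the maximum norm, of

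$$\lambda^*=\lambda^0+\varepsilon\sum_i\operatorname{sgn}(\sigma_i-\sigma_i^*)(e_i-\lambda^0).$$

Hence $\lambda_i(\sigma)\ge\lambda_i^0-N\varepsilon-\varepsilon/2>0$. By (5.2), $(\lambda^*)'(\sigma-\sigma^*)=\varepsilon\|\sigma-\sigma^*\|_1$. Therefore

$$\lambda(\sigma)'(\sigma-\sigma^*)\ \ge\ \frac\varepsilon2\|\sigma-\sigma^*\|_1\ \ge\ \max_i|\ell_i(0)| ,$$

and (5.1) holds again. ∎

**Theorem 1**

Under assumption (2.2), the sets (3.1) form a linear $(m,n)$-formulation of $P$ with

$$m+n\le C(m_0,\Delta)\log^3k .$$

*Proof:*

The bound on $m+n$ was obtained in section 3. A solution of (2.1) with histogram $h$ extends to a solution of (2.3) if the same $h$ is used in every block. So the projection of (2.3) contains $P$.

Conversely, let $(x,y,z)$ solve (2.3), and let $c$ be any cost vector. We must show that $c'x$ is at least the minimum of $c$ over $P$.

By (3.1), there are random pairs $(\tilde x_j,h_j)\in X_j\times H$ with $x_j=\mathbb E\,\tilde x_j$ and the following properties. With $a_j=A_j\tilde x_j$, every $\lambda\in\mathcal Y$ satisfies

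$$(5.4)\qquad \mathbb E\,\lambda(h_1)=\dots=\mathbb E\,\lambda(h_k),\qquad\sum_j\mathbb E\,\lambda(h_j)(e_{a_j}-h_j/k)=0 .$$

Let $c_j(a)$ be the least cost of a point of $X_j$ which contributes the letter $a$. If there is no such point, give $c_j(a)$ a finite value so large that no cheapest feasible word uses it. Let $a^*$ be a cheapest feasible word and $h^*$ its histogram. The cost of $a^*$ is the minimum of $c$ over $P$. Subtracting a constant in each block, we make $c_j(a_j^*)=0$. It then suffices to prove

$$(5.5)\qquad \sum_j\mathbb E\,c_j(a_j)\ge0 .$$

*1) Reduction to basic tariffs.* For each ordered pair $a\ne b$, select from the blocks with $a_j^*=a$ the $R$ blocks with smallest $c_j(b)$, or all of them if there are fewer. Let $E$ be the set of all selected blocks. Then $(a_j^*)_{j\in E}$ is a pattern. For $a\ne b$ put

$$\bar c(a,b)=\min\{c_j(b)\mid j\notin E,\ a_j^*=a\}.$$

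If this set is empty, call the pair *vacant* and put $\bar c(a,b)=R\,c_{\max}$, where $c_{\max}$ is the largest absolute value in the table $(c_j(a))$.

We claim that $\bar c$, together with the $c_j$ for $j\in E$, is an admissible tariff. Consider a move of size at most $R$ with displacement in $\Lambda$. If it uses a vacant pair, its cost is at least $Rc_{\max}-(R-1)c_{\max}\ge0$.

Otherwise, suppose that some $f_{ab}>0$. Then $R$ blocks were selected for $(a,b)$, and the move changes at most $R-1$ of them. Replace one unit of $f_{ab}$ by changing one of the others from $a$ to $b$. This preserves size and displacement and does not increase the cost. Repeating the replacement, we reach a move with $f=0$. Such a move describes a feasible word, so its cost is non-negative. This proves the claim.

Any tariff for this pattern extends linearly to a table for all $k$ blocks, by using $\bar c(a_j^*,\cdot)$ in each block $j\notin E$. The extension of the tariff just constructed is nowhere larger than the table $(c_j(a))$, and it is a non-negative combination of extensions of basic tariffs. It therefore suffices to prove (5.5) when the table is the extension of a basic tariff.

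*2) Basic tariffs.* Take $\pi^i$ and $\ell_i$ from step B, and $\lambda_i\in\mathcal Y$ from Lemma 2. Put

$$\gamma_{ij}=\min_a\big(c_j(a)-\pi^i_a\big),\qquad\gamma_i=\sum_j\gamma_{ij}.$$

By (3.4), $\gamma_{ij}=-\pi^i_{a_j^*}$ for $j\notin E$. Comparison with (3.3) gives $(\pi^i)'h+\gamma_i=\ell_i(h-h^*)$. Using (5.1) and both parts of (5.4), we obtain

$$\begin{aligned}\sum_j\mathbb E\,c_j(a_j)&\ \ge\ \sum_{i,j}\mathbb E\,\lambda_i(h_j)\big((\pi^i)'e_{a_j}+\gamma_{ij}\big)\\&\ =\ \frac1k\sum_{i,j}\mathbb E\,\lambda_i(h_j)\big((\pi^i)'h_j+\gamma_i\big)\\&\ =\ \frac1k\sum_j\mathbb E\sum_i\lambda_i(h_j)\,\ell_i(h_j-h^*)\ \ge\ 0 .\end{aligned}$$

This proves (5.5). ∎

**Remark 1:** Coupling inequalities $\sum_jA_jx_j\le b_0$ are also covered. We may assume that $b_0$ is integral with components at most $k\Delta$. The slack can then be divided among the blocks in vectors from $\{0,\dots,2\Delta\}^{m_0}$, which replaces $\Delta$ by $3\Delta$.

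**Remark 2:** The original problem may itself have coupling variables, provided that their vector takes at most $M$ values and each feasible value leaves a problem of the form (2.1)–(2.2). Let $K_j^i$ be the sets (3.1) for the $i$-th feasible value. Following Balas [3], impose

$$(x_j^i,y^i,z_j^i)\in t_iK_j^i,\qquad\sum_jz_j^i=0,\qquad x_j=\sum_ix_j^i,$$

with additional coupling variables $t_i\ge0$ of sum 1. This describes the hull with $O(M\log^3k)$ couplings.

**Remark 3:** Some bound on $\Delta$ is necessary. For $k=2r$ binary blocks, the single equation $\sum_{j\le r}2^j(x_j-x_{r+j})=0$ forces $x_j=x_{r+j}$ for all $j\le r$. In any formulation, two solutions with the same value of $(y,\sum_{j\le r}z_j)$ can exchange their first $r$ blocks, so they have the same $x$. On the convex set (2.3), $x$ is therefore an affine function of these $m+n$ numbers. Since the hull has dimension $r$, we get $m+n\ge k/2$.

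## §6. Lower Bounds — The Parity Case

Throughout this section $v$ denotes an odd point and $p$ an even point. The sets $K_j$ are arbitrary convex sets, so the bounds hold however complicated the blocks may be.

The first lemma plays the part of the factorization theorem of Yannakakis [16]. Its numbers $T_j(v,p)$ may be read as a fractional answer to the Karchmer-Wigderson problem [12] of finding a coordinate in which $v$ and $p$ differ.

**Lemma 3**

Suppose that $Q_k$ has an $(m,n)$-formulation. Then there are vectors $u(v),z_j(p)\in\mathbb R^m$ and $w_j(v),y(p)\in\mathbb R^{n+1}$, with $\sum_jz_j(p)=0$ and with the last component of $y(p)$ equal to 1, such that

$$(6.1)\qquad T_j(v,p)=u(v)'z_j(p)+w_j(v)'y(p)$$

satisfies

$$(6.2)\qquad T_j(v,p)\le|v_j-p_j|,\qquad\sum_jT_j(v,p)=1 .$$

*Proof:*

Extend each $p$ to a solution $(p,\bar y(p),z(p))$ of (2.3). Replace $K_j$ by the convex hull of the points $(p_j,\bar y(p),z_j(p))$. The projection is still $Q_k$.

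For fixed $v$, minimize $\sum_j|x_j-v_j|$ subject to $(x_j,y_j,z_j)\in K_j$, $y_1=\dots=y_k$ and $\sum_jz_j=0$. Since $0\le x_j\le1$, this is a linear program, and its value is 1. By duality there are multipliers $u$ and $\omega_j$, with $\sum_j\omega_j=0$, for which the numbers

$$\gamma_j=\min_{K_j}\big(|x_j-v_j|-u'z_j-\omega_j'y_j\big)$$

sum to 1. Put $u(v)=u$, $w_j(v)=(\omega_j,\gamma_j)$ and $y(p)=(\bar y(p),1)$. ∎

**Theorem 2**

Every $(0,n)$-formulation of $Q_k$ has $n\ge k-1$. Every $(m,0)$-formulation of $Q_k$ has $m\ge(k-1)/\log k$.

*Proof:*

Let $m=0$ and fix $v$. The $k$ convex sets $\{y\mid(v_j,y)\in K_j\}$ in $\mathbb R^n$ have no common point, since $v\notin Q_k$. Any $k-1$ of them do have one, since changing a single coordinate of $v$ gives an even point. Helly's theorem gives $n\ge k-1$.

Now let $n=0$. For $b\in\{0,1\}$ and $x\in\{0,1\}^k$, define the concave functions of $u$

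$$f_j(b,u)=\min_p\big(|b-p_j|-u'z_j(p)\big),\qquad\Phi(x,u)=\sum_jf_j(x_j,u).$$

Clearly $|f_j(0,u)-f_j(1,u)|\le1$. Lemma 3 gives $\Phi(p,u)\le0$ for all $u$, and $\Phi(v,u(v))\ge1$.

Let $U$ be the convex hull of all the $u(v)$. Each $\Phi(v,\cdot)$ is at least $1-k$ at every one of these points, and hence on $U$. For $0<\varepsilon<1/k$, concavity shows that $\Phi(v,\cdot)\ge1-\varepsilon k>0$ on

$$U_v=(1-\varepsilon)u(v)+\varepsilon U\subset U .$$

If $\Phi(v,u)>0$, comparison with the even neighbours of $v$ gives $f_j(v_j,u)>f_j(1-v_j,u)$ for all $j$. Thus $u$ determines $v$, and the $2^{k-1}$ sets $U_v$ are disjoint. Comparing volumes in the affine hull of $U$, we get $2^{k-1}\varepsilon^m\le1$. Let $\varepsilon$ tend to $1/k$. ∎

To treat formulations with both borders we need one more statement. It says that, on most of some face of the cube, an arbitrary formulation with small coupling acts like the one in section 4. From here on all implied constants are absolute, a *face* is a subset of $\{0,1\}^k$ obtained by fixing some coordinates, and

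$$L=\lfloor k^{1/56}\rfloor,\qquad D=L^{10},\qquad d=L^7,\qquad\delta=L^{-10}.$$

**Lemma 4**

Let $k$ be sufficiently large, and let $Q_k$ have an $(m,n)$-formulation with $m+n<L$. Then there exist

- a face with a set $J$ of $d$ free coordinates, and a subset $W$ containing all but a fraction $O(L^{-2}\log L)$ of its points,
- matrices $M_j$ $(j\in J)$ of a common shape, with at most $m$ rows and $n+1$ columns, whose entries are multiples of $\delta$ in $[-2,2]$,
- vectors $\alpha(v)$ and $\beta(p)$ for $v,p\in W$,

such that, with $M(x)=\sum_{j\in J}x_jM_j$,

$$(6.3)\qquad |\alpha(v)'M_j\,\beta(p)|\le2,\qquad\alpha(v)'\big(M(v)-M(p)\big)\beta(p)\ge\tfrac12$$

for all $v,p\in W$ and $j\in J$.

*Proof:*

We use two standard facts. By Cramer's rule, a finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$, namely a basis of maximum volume. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector is at most its norm in absolute value.

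*1) A face on which $T_j$ nearly vanishes when $v_j=p_j$.*

Choose uniformly a face $F$ with a set $I$ of $D$ free coordinates. Then choose $v,p\in F$ uniformly and independently. Given $v$ and $p$, the set $I$ is uniform among the $D$-sets containing all coordinates where they differ. So any other coordinate lies in $I$ with probability at most $D/k$.

By (6.2), the $T_j(v,p)$ with $v_j=p_j$ are non-positive, and their absolute values sum to at most $D$. We can therefore fix $F$ so that

$$\mathbb E\sum_{j\in I,\ v_j=p_j}|T_j(v,p)|\le D^2/k .$$

Also by (6.2), $|T_j(v,p)|\le D$ for all $v,p\in F$.

For $j\in I$ and $b\in\{0,1\}$, consider the matrix $T_j(v,p)$ restricted to points of $F$ with $v_j=p_j=b$. Its mean absolute entry is at most $4D^2/k$, and its rank is at most $m+n+1\le L$. Take an Auerbach basis of its row space for the norm $\mathbb E_p|\cdot|$. Let $r_1(v)$ be the norm of row $v$, and let $r_2(p)$ be the sum of the absolute values of the basis functions at $p$. Then

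$$|T_j(v,p)|\le r_1(v)\,r_2(p),\qquad\mathbb E\,r_1\le4D^2/k,\qquad\mathbb E\,r_2\le L .$$

Discard the points with $r_1>4L^{12}D^2/k$ or $r_2>L^{13}$, and do this for all $j$ and $b$. By Markov's inequality, a fraction at most $DL^{-12}=L^{-2}$ of $F$ is discarded. On the remaining set $W_0$,

$$(6.4)\qquad |T_j(v,p)|\le4L^{45}/k\le\delta\qquad(j\in I,\ v_j=p_j).$$

*2) Rounding, and the choice of $J$ and $W$.*

Using bases of maximum volume, write

$$u(v)=\sum_i\bar u_i(v)\,u(v^{(i)}),\qquad y(p)=\sum_l\bar y_l(p)\,y(p^{(l)})\qquad(v,p\in F),$$

with $v^{(i)},p^{(l)}\in F$ and coefficients in $[-1,1]$. By (6.1), the difference $T_j(v,p)-\sum_i\bar u_i(v)T_j(v^{(i)},p)$ is a linear function of $y(p)$. Hence

$$T_j(v,p)=\sum_i\bar u_i(v)\,T_j(v^{(i)},p)+\sum_l\Big[T_j(v,p^{(l)})-\sum_i\bar u_i(v)\,T_j(v^{(i)},p^{(l)})\Big]\bar y_l(p).$$

This is again of the form (6.1), in dimensions at most $m$ and $n+1$, and we reuse the names $u,z_j,w_j,y$ for its factors. The entries of $u$ and $y$ now have absolute value at most 1. Those of $z_j$ and $w_j$ have absolute value at most $(m+1)D\le L^{11}$.

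Round the entries of $u$ and $y$ to multiples of $L^{-22}$, leaving $z_j$ and $w_j$ unchanged. From now on $u$ and $y$ denote the rounded vectors, and $\tilde T_j$ denotes the expression (6.1) formed with them. Then $|\tilde T_j-T_j|\le\delta$.

Call two points of $W_0$ *twins* if they have the same parity and the same rounded vector. There are at most $N_1=2(2L^{22}+1)^L$ classes of twins. Put $t_0=\log(L^2N_1)=O(L\log L)$. A class on which more than $t_0$ coordinates of $I$ are constant has at most $2^D/(L^2N_1)$ points. Discarding all such classes removes a fraction at most $L^{-2}$ of $F$.

Next choose a random $d$-subset $J\subset I$, and discard each remaining class on which some coordinate of $J$ is constant. The expected fraction removed is at most $t_0d/D=O(L^{-2}\log L)$. Fix a $J$ for which this bound holds.

The face $F$ is a disjoint union of faces with free coordinates $J$. In one of them the total fraction discarded is $O(L^{-2}\log L)$. Let $W$ be its set of surviving points. For every $j\in J$, each point of $W$ has a twin in $W_0$ with the opposite $j$-th coordinate.

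*3) The matrices $M_j$.*

Fix $j\in J$, and fix one such twin for each $x\in W$. Name $x$ and its twin $x^0$ and $x^1$ according to their $j$-th coordinates. For $v,p\in W$ and $a,b\in\{0,1\}$ put

$$t^{ab}=\tilde T_j(v^a,p^b)=u(v)'z_j(p^b)+w_j(v^a)'y(p),\qquad G_j(v,p)=t^{10}.$$

Then $t^{10}+t^{01}=t^{00}+t^{11}$. By (6.4), $|t^{00}|$ and $|t^{11}|$ are at most $2\delta$. By (6.2), $t^{10}$ and $t^{01}$ are at most $1+\delta$. It follows that

$$(6.5)\qquad |G_j(v,p)|\le1+O(\delta),\qquad T_j(v,p)=(v_j-p_j)\,G_j(v,p)+O(\delta).$$

Subtracting $t^{00}$, or $t^{11}$, from $t^{10}$ gives the two expressions

$$(6.6)\qquad \begin{aligned}G_j(v,p)&=\big(w_j(v^1)-w_j(v^0)\big)'y(p)+O(\delta),\\ G_j(v,p)&=u(v)'\big(z_j(p^0)-z_j(p^1)\big)+O(\delta).\end{aligned}$$

Choose new bases of maximum volume, this time among the rounded vectors of the points of $W$:

$$u(v)=\sum_i\alpha_i(v)\,u(\hat v^{(i)}),\qquad y(p)=\sum_l\beta_l(p)\,y(\hat p^{(l)}),$$

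with $\hat v^{(i)},\hat p^{(l)}\in W$ and $|\alpha_i|,|\beta_l|\le1$. Let $M_j$ have the entries $G_j(\hat v^{(i)},\hat p^{(l)})$, rounded to multiples of $\delta$. Applying the two lines of (6.6) in turn, we obtain

$$G_j(v,p)=\sum_l\beta_l(p)\,G_j(v,\hat p^{(l)})+O(L\delta)=\alpha(v)'M_j\,\beta(p)+O(L^2\delta).$$

With (6.5), this gives the bound on the entries and the first part of (6.3).

Finally, $v$ and $p$ agree outside $J$, so $\sum_{j\in J}T_j(v,p)\ge1$ by (6.2). Summing (6.5) over $J$ gives

$$\alpha(v)'\big(M(v)-M(p)\big)\beta(p)\ge1-O(dL^2\delta)=1-O(1/L),$$

which is the second part of (6.3). ∎

**Theorem 3**

Let $k$ be sufficiently large and $L=\lfloor k^{1/56}\rfloor$. Every $(m,n)$-formulation of $Q_k$ with $m+n<L$ satisfies

$$\min(m,\,n+1)\ge\log_9L .$$

*Proof:*

Let $x$ be uniform on the face given by Lemma 4, and put

$$Z(x)=\Big(M(x),\ \sum_{j=1}^kx_j\bmod2\Big).$$

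The values of $Z$ lie in an abelian group. We first find a long arithmetic progression in $Z(W)$.

There are at most $2(4L^{17}+1)^{L^2}$ values, so $Z$ has entropy $O(L^2\log L)$. The $x_j$ $(j\in J)$ are independent, so their mutual informations with $Z$ sum to at most this entropy. Fix $j\in J$ whose mutual information with $Z$ is $O(L^{-5}\log L)$.

By Pinsker's inequality, the laws of $Z$ given $x_j=0$ and given $x_j=1$ are at total variation distance $O(L^{-5/2}\sqrt{\log L})=o(L^{-2})$. The second law is the translate of the first by $\zeta=(M_j,1)$, and the law of $Z$ is their average. Thus $Z$ and $Z+\zeta$ are at distance $o(L^{-2})$. Consequently $Z$ and $Z+t\zeta$ are at distance $o(1/L)$, uniformly for $0\le t\le2L$.

The probability that $Z\notin Z(W)$ is $o(1/L)$. So, with positive probability, $Z+t\zeta\in Z(W)$ for all $t=0,\dots,2L$. We obtain points $x^{[0]},\dots,x^{[2L]}\in W$ of alternating parity with

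$$M(x^{[t]})=M(x^{[0]})+tM_j .$$

For odd $x^{[s]}$ and even $x^{[t]}$, put $g_{st}=\alpha(x^{[s]})'M_j\,\beta(x^{[t]})$. This matrix has at least $L$ columns, and its rank $r$ is at most $\min(m,n+1)$. By (6.3),

$$(6.7)\qquad |g_{st}|\le2,\qquad(s-t)\,g_{st}\ge\tfrac12 .$$

Take two columns $t_1<t_2$ and the row $s=t_1+1$. Then $g_{st_1}\ge\frac12$ and $g_{st_2}<0$. So the columns are more than $\frac12$ apart in the maximum norm. In the $r$-dimensional column space, the balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac94$. Hence $L\le9^r$. ∎

**Corollary 1.** For large $k$, the least value of $m+n$ over all formulations of $Q_k$ lies between $c\log k$ and $C\log^3k$, where $c$ and $C$ are positive absolute constants. If only one border is allowed, it is at least $(k-1)/\log k$.

**Remark 4:** The growth in Theorem 3 cannot be detected by merging the blocks into two groups. For any division of the coordinates into two groups, $Q_k$ has a two-block formulation with one coupling variable, the common parity of the groups. This follows by gluing two parity polytopes along one coordinate (see [8, Lemma 2]). A polytope may therefore be weakly coupled across every division of its blocks and still need a growing border when all the blocks are separated at once.

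## §7. Computational Aspects

Let $X_j(a)$ be the convex hull of the points of $X_j$ which contribute the letter $a$. The polytope (3.1) is the convex hull of at most $q(k+1)^q$ translated copies of such sets. By [3], for fixed $m_0$ and $\Delta$, the formulation can be written with a number of rows and columns polynomial in $k$ and in the sizes of given linear descriptions of the $X_j(a)$. For parity its size is polynomial in $k$. The same formulation serves for every objective function.

The reduced problem in the method of [9] contains the $m$ coupling rows. If one constraint is appended per cycle and degeneracy is disregarded, it contains at most $n+1$ further rows. Applied to our formulation, the method therefore works with reduced problems of $O(\log^3k)$ rows, and its feasible set projects exactly onto the convex hull.

No computational advantage is claimed. The constant obtained by enumerating basic tariffs is very large, and a linear objective over (2.1)–(2.2) can already be handled by dynamic programming once the block problems are solved. The results determine which block structures can describe the hull.

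Three quantitative questions remain open here: the best dependence on $m_0$ and $\Delta$, the factor $\log k$ in the second part of Theorem 2, and the gap between $\log k$ and $\log^3k$ in Corollary 1. The similarity of (4.3) and (6.7) indicates that the last of these is essentially a question about the least rank of a matrix satisfying such inequalities.
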